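# A short proof of noise-induced barren plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardware noise flattens the training landscape of Variational Quantum Algorithms (VQAs). Wang *et al.* quantified this for $n$ qubits, $L$ layers and local Pauli noise with parameter $q<1$. They bounded every partial derivative of the cost by a multiple of $n^{1/2}q^{cL+1}$, where $c=1/(2\ln 2)\approx 0.721$. Their argument imports a many-qubit contraction inequality for a Rényi divergence. We give a short proof whose only non-elementary ingredient is the monotonicity of the quantum relative entropy. The decay comes from one observation, used twice: under dephasing, a Schur complement is affine in the square of the dephasing parameter. The proof covers every Pauli channel, keeps the prefactor, and improves $c$ to $3/4$. It also repairs the theorem's derivation, since the Rényi inequality, in the form used there, fails on eight qubits.

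## I. Introduction

A Variational Quantum Algorithm (VQA) can be trained only if changes in its cost function can be resolved with a reasonable number of shots. This fails on a barren plateau, where gradients are exponentially small in the number of qubits [1]. Wang *et al.* [2] identified noise as a cause of such plateaus. Their main theorem states that local Pauli noise suppresses the gradient exponentially in the circuit depth, for every ansatz and at every point of the landscape. They called this a Noise-Induced Barren Plateau (NIBP).

The difficult step is to show that one layer of noise brings any state closer to the maximally mixed state, by a factor independent of the number of qubits. Ref. [2] measures distance by the sandwiched 2-Rényi divergence and imports this step from work on strong data processing and hypercontractivity [3].

Other approaches use the von Neumann entropy. For depolarizing noise, a direct argument gives the contraction factor $q$ [4, 5], which corresponds to the weaker exponent $c=1/2$. The factor $q^2$ follows from the tensorization of logarithmic Sobolev inequalities for qubit semigroups [6, 7], and sharp entropy bounds are now known for a family of compositions of dephasing channels [8]. However, a general Pauli channel is not of these types. For all strictly contractive unital qubit channels, Ref. [9] obtains a factor below one from a bound involving completely bounded return times, but that bound never drops below $1/2$. We know of no earlier valid proof of the exponent of Ref. [2] for every Pauli channel.

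In this work we prove the contraction directly. We split the information held by one qubit into a phase part and a bit part. On the bit part, a Pauli channel acts as a dephasing channel. On the phase part, it acts as a mixture of two dephasing channels. Dephasing is handled by the concavity of $\ln\det$, and the chain rule passes from one qubit to many. No Rényi divergences, norms of superoperators or functional inequalities are needed.

Several of these ideas have earlier sources. Tracking entropy through a noisy circuit goes back to Aharonov *et al.* [4], and King [10] reduced unital qubit channels to dephasing channels in his work on additivity. We do not claim the dephasing estimate (Lemma 2) as new. Closely related inequalities with a quantum reference system are proved by Wilde [11, Appendix E] and by Beigi and Mehrabi [8, Section 6], who also point to work of Gao and Zhao. It is known that contraction in the presence of a reference system tensorizes [12, 13]. The final step, from costs to gradients, follows Ref. [2] and uses the commutator identity of Li *et al.* [14]. Our contribution is the splitting argument for a general Pauli channel (Lemma 3), together with the removal of signs that makes it applicable.

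In what follows, we fix the setting and state the results. The complete proof of the main theorem is in the Methods. Two Supplementary Notes justify side remarks on which that proof does not depend.

## II. Results

### A. General framework

We use the setting of Ref. [2]. The ansatz on $n$ qubits is

$$
U(\boldsymbol\theta)=U_L\cdots U_1,\qquad U_l=\prod_m e^{-i\theta_{lm}H_{lm}}W_{lm}, \tag{1}
$$

with Hermitian $H_{lm}$ and fixed unitaries $W_{lm}$. The generators and the measured observable $O$ have expansions

$$
H_{lm}=\eta^0_{lm}\mathbb 1+\sum_j\eta^j_{lm}\sigma^j,\qquad O=\omega^0\mathbb 1+\sum_j\omega^j\sigma^j, \tag{2}
$$

where $\sigma^j$ runs over the non-identity Pauli strings. We collect the coefficients of these strings in vectors $\boldsymbol\eta_{lm}$ and $\boldsymbol\omega$, and write $N_O$ for the number of non-zero entries of $\boldsymbol\omega$. Including the identity coefficients would only enlarge the bounds below.

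The noise on each qubit is a Pauli channel

$$
\mathcal P(\rho)=p_0\rho+p_XX\rho X+p_YY\rho Y+p_ZZ\rho Z .
$$

It satisfies $\mathcal P(\sigma)=q_\sigma\sigma$ for $\sigma\in\{X,Y,Z\}$, and we call $(q_X,q_Y,q_Z)$ its eigenvalues. We assume that

$$
q=\max\{|q_X|,|q_Y|,|q_Z|\}<1 .
$$

Let $\mathcal N=\mathcal P^{\otimes n}$, and let $\mathcal U_l$ be conjugation by $U_l$. For an arbitrary input state $\rho$, the noisy cost is

$$
\widetilde C=\operatorname{Tr}\big[O\,(\mathcal N\circ\mathcal U_L\circ\cdots\circ\mathcal N\circ\mathcal U_1\circ\mathcal N)(\rho)\big]. \tag{3}
$$

We write $\partial_{lm}$ for $\partial/\partial\theta_{lm}$.

### B. General analytical results

Let $S(\rho)=-\operatorname{Tr}[\rho\ln\rho]$. We call $I(\rho)=n\ln2-S(\rho)$ the information in an $n$-qubit state. Set

$$
\kappa=\frac{2q^2}{1+q},\qquad\text{so that}\qquad q^2\le\kappa\le q^{3/2}, \tag{4}
$$

because $2\sqrt q\le 1+q\le2$. Our first result says that each layer of noise removes a fixed fraction of the information.

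**Proposition 1 (Contraction of information).** *For every $n$ and every $n$-qubit state $\rho$,*

$$
I(\mathcal N(\rho))\le\kappa\,I(\rho). \tag{5}
$$

Unitary layers leave $I$ unchanged, so the cost approaches its value on the maximally mixed state.

**Lemma 1 (Cost concentration).** *For arbitrary unitaries $U_1,\dots,U_L$, the cost in Eq. (3) satisfies*

$$
\Big|\widetilde C-\frac{\operatorname{Tr}O}{2^n}\Big|\le G(n),\qquad G(n)=\sqrt{2\ln2}\;\|\boldsymbol\omega\|_1\,n^{1/2}q^{3L/4+1}. \tag{6}
$$

The main theorem follows by expressing the derivative through differences of such costs.

**Theorem 1 (Gradient bound).** *For the ansatz in Eq. (1), for all $l,m$ and at every $\boldsymbol\theta$,*

$$
|\partial_{lm}\widetilde C|\le\sqrt{8\ln2}\;\|\boldsymbol\omega\|_1\|\boldsymbol\eta_{lm}\|_1\,n^{1/2}q^{3L/4+1}. \tag{7}
$$

*In particular, with $c=1/(2\ln2)$,*

$$
|\partial_{lm}\widetilde C|\le\sqrt{8\ln2}\;N_O\|\boldsymbol\omega\|_\infty\|\boldsymbol\eta_{lm}\|_1\,n^{1/2}q^{cL+1}. \tag{8}
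$$

Equation (8) is Theorem 1 of Ref. [2]. The NIBP phenomenon can be read off from it.

**Corollary 1 (Noise-induced barren plateaus).** *Fix $q<1$. If $\|\boldsymbol\omega\|_1$ and $\|\boldsymbol\eta_{lm}\|_1$ grow at most polynomially in $n$ and $L\in\Omega(n)$, then $\sup_{\boldsymbol\theta}|\partial_{lm}\widetilde C|\in\mathcal O(2^{-\alpha n})$ for some $\alpha>0$.*

We close this section with a remark on the noise model and a remark on the original proof.

**Remark 1 (Inhomogeneous unital noise).** The results above still hold if each qubit, in each layer, undergoes its own unital channel, provided that every such channel multiplies the length of Bloch vectors by at most $q$. See Supplementary Note 1.

**Remark 2 (The Rényi inequality).** Let $D_2(\rho)=\ln(2^n\operatorname{Tr}\rho^2)$. The proof in Ref. [2] rests on its Supplementary Lemma 6, which asserts that

$$
D_2(\mathcal N(\rho))\le q^{1/\ln2}D_2(\rho). \tag{9}
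$$

This inequality fails for $n=8$ and depolarizing noise with $q$ close to $1$. See Supplementary Note 2. By Theorem 1, the gradient bound that was derived from it is nevertheless correct.

## III. Discussion

The NIBP bound follows from ordinary data processing and a determinant identity for $2\times2$ block matrices. The choice of distance measure is what keeps the proof short. The von Neumann entropy obeys a chain rule, so it suffices to treat one noisy qubit entangled with a reference system. The purity is easier to compute, but it has no such rule. Remark 2 shows that its contraction on many qubits requires care.

We have not determined the best exponent. Take one qubit with depolarizing noise, input $|0\rangle$, observable $X$, and $e^{-i\theta Y}$ as the only non-trivial gate. Then $\widetilde C=q^{L+1}\sin2\theta$. Hence the largest $c$ for which Eq. (8) holds for all Pauli channels lies between $3/4$ and $1$.

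## IV. Methods

### A. Preliminaries

Let $D(\rho\|\tau)=\operatorname{Tr}[\rho(\ln\rho-\ln\tau)]$, so that $I(\rho)=D(\rho\|\mathbb 1/2^n)$. We use one textbook result, the monotonicity of relative entropy [15]: for every quantum channel $\Phi$ and all states $\rho,\tau$,

$$
D(\Phi(\rho)\|\Phi(\tau))\le D(\rho\|\tau).
$$

Applied to the channel that discards a classical label, it shows that $D$ is jointly convex.

Let $\rho$ be a state of a qubit $A$ and a finite-dimensional system $B$. Single-qubit operators and channels are understood to act on $A$. For $0\le t\le1$, define the dephasing channels

$$
\mathcal Z_t(\rho)=\tfrac{1+t}2\rho+\tfrac{1-t}2Z\rho Z,\qquad \mathcal X_t(\rho)=\tfrac{1+t}2\rho+\tfrac{1-t}2X\rho X .
$$

Their eigenvalues are $(t,t,1)$ and $(1,t,t)$. The entropy gained by fully dephasing $A$, and the entropy gained by fully randomizing it, are

$$
\begin{aligned}
R_Z(\rho)&=S(\mathcal Z_0\rho)-S(\rho)=D(\rho\,\|\,\mathcal Z_0\rho),\\
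J(\rho)&=S(\tfrac{\mathbb 1}2\otimes\rho_B)-S(\rho)=D(\rho\,\|\,\tfrac{\mathbb 1}2\otimes\rho_B).
\end{aligned}
$$

We define $R_X$ in the same way as $R_Z$. The relative entropy forms show that $R_Z$ is convex, and that $J$ cannot increase under a channel on $B$. Since $\mathcal X_0\mathcal Z_0\rho=\frac{\mathbb 1}2\otimes\rho_B$, we have

$$
J(\rho)=R_Z(\rho)+R_X(\mathcal Z_0\rho). \tag{10}
$$

These two non-negative terms are the phase part and the bit part.

### B. Useful lemmas

**Lemma 2 (Dephasing).** *For $0\le t\le1$, we have $R_Z(\mathcal Z_t\rho)\le t^2R_Z(\rho)$ and $R_X(\mathcal X_t\rho)\le t^2R_X(\rho)$.*

*Proof.* By symmetry it suffices to treat $Z$. In its eigenbasis,

$$
\tau_t:=\mathcal Z_t\rho=\begin{pmatrix}M&tK\\ tK^\dagger&M'\end{pmatrix}.
$$

For $u>0$, the Schur complement formula gives

$$
\det(u+\tau_t)=\det(u+M)\,\det\!\big(u+M'-t^2K^\dagger(u+M)^{-1}K\big).
$$

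The last matrix is positive definite and affine in $t^2$. Since $\ln\det$ is concave, $\ln\det(u+\tau_t)$ is a concave function of $t^2$. Next,

$$
R_Z(\tau_t)=S(\tau_0)-S(\tau_t)=\int_0^\infty\big[\ln\det(u+\tau_0)-\ln\det(u+\tau_t)\big]\,du .
$$

To check this, note that the integrand has the antiderivative $\operatorname{Tr}[(u+\tau_0)\ln(u+\tau_0)-(u+\tau_t)\ln(u+\tau_t)]$. This tends to zero as $u\to\infty$, because $\tau_0$ and $\tau_t$ have equal traces.

Thus $R_Z(\tau_t)$ is convex in $t^2$. It equals $0$ at $t=0$ and $R_Z(\rho)$ at $t=1$, which proves the claim. ∎

**Lemma 3 (One noisy qubit).** *If the eigenvalues of $\mathcal P$ are non-negative, then $J(\mathcal P\rho)\le\kappa J(\rho)$.*

*Proof.* Unitaries on $A$ leave $J$ unchanged and can permute the three axes. We may therefore take the eigenvalues to be $(x,y,q)$ with $0\le y\le x\le q$. Put $d=x-y$. Then $d\le q$, and $d\le1-q$ because $4p_Y=1-x+y-q\ge0$. Hence

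$$
d\le\min\{q,1-q\}\le2q(1-q). \tag{11}
$$

We bound the two terms of Eq. (10) separately.

*Bit part.* The channels $\mathcal Z_0\mathcal P$ and $\mathcal X_q\mathcal Z_0$ coincide, since both have eigenvalues $(0,0,q)$. By Lemma 2 and Eq. (4),

$$
R_X(\mathcal Z_0\mathcal P\rho)\le q^2R_X(\mathcal Z_0\rho)\le\kappa R_X(\mathcal Z_0\rho).
$$

*Phase part.* Conditioning on whether the bit is flipped gives

$$
\mathcal P\rho=\frac{1+q}2\,\mathcal Z_a\rho+\frac{1-q}2\,X(\mathcal Z_b\rho)X,\qquad a=\frac{x+y}{1+q},\quad b=\frac{x-y}{1-q}.
$$

Indeed, $a,b\in[0,1]$, and the right side has eigenvalues $(x,y,q)$. The function $R_Z$ is convex and is invariant under conjugation by $X$. Lemma 2 therefore yields

$$
R_Z(\mathcal P\rho)\le\Big(\frac{1+q}2a^2+\frac{1-q}2b^2\Big)R_Z(\rho).
$$

By $x\le q$ and Eq. (11), the factor in parentheses is

$$
\frac{2xy}{1+q}+\frac{d^2}{1-q^2}\le\frac{2qy+2qd}{1+q}=\frac{2qx}{1+q}\le\kappa .
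$$

Adding the two parts completes the proof. ∎

### C. Proof of Proposition 1

We first remove the signs of the eigenvalues. The conditions $p_0,p_X,p_Y,p_Z\ge0$ are equivalent to $|q_X\pm q_Y|\le1\pm q_Z$. They imply $|q_X|+|q_Y|\le1+|q_Z|$ and, by symmetry, the two permutations of this inequality. These three inequalities say that $(|q_X|,|q_Y|,|q_Z|)$ are also the eigenvalues of a Pauli channel.

Transposing the whole output $\mathcal N(\rho)$ has the same effect as reversing the sign of $q_Y$. Conjugating it by $X^{\otimes n}$, $Y^{\otimes n}$ or $Z^{\otimes n}$ reverses two of the three signs. These operations generate all sign changes, and none alters the spectrum of the output. So we may assume that the eigenvalues are non-negative.

We now use induction on $n$, the case $n=0$ being trivial. Let $A$ be the first qubit, let $B$ be the others, and let $\Phi=\mathcal P^{\otimes(n-1)}$. By definition, $I(\rho)=J(\rho)+I(\rho_B)$ for every state. Therefore

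$$
\begin{aligned}
I\big((\mathcal P\otimes\Phi)\rho\big)&=J\big((\mathcal P\otimes\Phi)\rho\big)+I(\Phi\rho_B)\\
&\le J(\mathcal P\rho)+\kappa I(\rho_B)\\
&\le\kappa J(\rho)+\kappa I(\rho_B)=\kappa I(\rho).
\end{aligned} \tag{12}
$$

The first inequality uses the monotonicity of $J$ under channels on $B$ and the induction hypothesis. The second is Lemma 3. ∎

### D. Proof of Lemma 1

Let $\rho_L$ be the state just before the last layer of noise. It has passed through $L$ layers of noise, and the input has information at most $n\ln2$. Proposition 1 and Eq. (4) give

$$
I(\rho_L)\le q^{3L/2}\,n\ln2 .
$$

Let $s_j=\operatorname{Tr}[\sigma^j\rho_L]$. Measuring $\sigma^j$ produces the distribution $\big(\frac{1+s_j}2,\frac{1-s_j}2\big)$ from $\rho_L$, and a fair coin from $\mathbb 1/2^n$. By monotonicity,

$$
I(\rho_L)\ge\tfrac{1+s_j}2\ln(1+s_j)+\tfrac{1-s_j}2\ln(1-s_j)=\sum_{k\ge1}\frac{s_j^{2k}}{2k(2k-1)}\ge\frac{s_j^2}2 .
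$$

Hence $|s_j|\le\sqrt{2n\ln2}\;q^{3L/4}$. The last layer of noise multiplies each $s_j$ by a non-empty product of eigenvalues, which has modulus at most $q$. Since $\omega^0=\operatorname{Tr}O/2^n$, we conclude that

$$
\Big|\widetilde C-\frac{\operatorname{Tr}O}{2^n}\Big|\le q\sum_j|\omega^j||s_j|\le G(n).\qquad∎
$$

### E. Proof of Theorem 1

Let $\tau$ be the state immediately after the gate $e^{-i\theta_{lm}H_{lm}}$, and define the unitaries $V_j=(\mathbb 1-i\sigma^j)/\sqrt2$. Expanding the products shows that $V_j\tau V_j^\dagger-V_j^\dagger\tau V_j=-i[\sigma^j,\tau]$. Thus

$$
\partial_{lm}\tau=-i[H_{lm},\tau]=\sum_j\eta^j_{lm}\big(V_j\tau V_j^\dagger-V_j^\dagger\tau V_j\big).
$$

The rest of the circuit is linear and does not depend on $\theta_{lm}$, so

$$
\partial_{lm}\widetilde C=\sum_j\eta^j_{lm}\big(\widetilde C_j^+-\widetilde C_j^-\big).
$$

Here $\widetilde C_j^+$ and $\widetilde C_j^-$ are the costs obtained by inserting $V_j$ and $V_j^\dagger$, respectively, into $U_l$ after that gate. Both have the form of Eq. (3) with $L$ unitary layers. By Lemma 1, both lie within $G(n)$ of $\operatorname{Tr}O/2^n$. Therefore

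$$
|\partial_{lm}\widetilde C|\le2\|\boldsymbol\eta_{lm}\|_1G(n),
$$

which is Eq. (7). Equation (8) follows because $\|\boldsymbol\omega\|_1\le N_O\|\boldsymbol\omega\|_\infty$, $q<1$ and $c<3/4$. ∎

## Supplementary Information

### Supplementary Note 1 – Proof of Remark 1

Every unital qubit channel is a Pauli channel preceded and followed by unitaries. The moduli of the eigenvalues of that Pauli channel are the singular values of the original channel's action on Bloch vectors [16]. Unitaries do not affect $I$. By the discussion of signs in Section IV C, we may therefore assume that each factor of a noise layer is either $\mathcal P_j$ or $T\circ\mathcal P_j$. Here $T$ is the transpose, and $\mathcal P_j$ is a Pauli channel with eigenvalues in $[0,q]$. Since $\kappa$ increases with $q$, Lemma 3 holds for every $\mathcal P_j$ with the same $\kappa$.

Equation (12) shows that if a channel $\Phi$ satisfies Eq. (5), then so does $\mathcal P_j\otimes\Phi$. In particular, any tensor product of the $\mathcal P_j$ satisfies Eq. (5).

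Now let $\Phi$ be the tensor product of all the factors of the form $T\circ\mathcal P_j$. It is a channel, and its output is the full transpose of the output of the corresponding product of the $\mathcal P_j$. So $\Phi$ satisfies Eq. (5). Adjoining the remaining factors one at a time proves Eq. (5) for the whole layer.

Finally, the adjoint of the last noise layer maps each non-identity Pauli string to $\lambda\sigma'$, where $|\lambda|\le q$ and $\sigma'$ is a traceless observable with eigenvalues $\pm1$. The proof of Lemma 1 applies with $\sigma'$ as the measured observable, and the proof of Theorem 1 is unchanged. ∎

### Supplementary Note 2 – Proof of Remark 2

Take $n=8$, $q_X=q_Y=q_Z=q$ and

$$
\rho=\frac13|0\cdots0\rangle\langle0\cdots0|+\frac1{12}\sum_{j=1}^8|e_j\rangle\langle e_j|,
$$

where $e_j$ is the string with a single $1$, in position $j$. For strings $v,w$ at Hamming distance $k$,

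$$
2^8\operatorname{Tr}\big[\mathcal N(|v\rangle\langle v|)\,\mathcal N(|w\rangle\langle w|)\big]=(1+q^2)^{8-k}(1-q^2)^k .
$$

Two independent samples from $\rho$ are at distance $0$, $1$ or $2$ with probabilities $\frac16$, $\frac49$ and $\frac7{18}$. Hence $D_2(\mathcal N(\rho))=\ln Q(q)$ and $D_2(\rho)=\ln Q(1)$, where

$$
Q(q)=\tfrac16(1+q^2)^8+\tfrac49(1+q^2)^7(1-q^2)+\tfrac7{18}(1+q^2)^6(1-q^2)^2 .
$$

We have $Q(1)=128/3$ and $Q'(1)/Q(1)=16/3$. The function $f(q)=\ln Q(q)-q^{1/\ln2}\ln Q(1)$ vanishes at $q=1$, and

$$
f'(1)=\frac{16}3-\log_2\frac{128}3=\frac13\log_2\frac{27}{32}<0 .
$$

So $f(q)>0$ for all $q<1$ sufficiently close to $1$, which contradicts Eq. (9). ∎
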